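\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{mechanism}{Mechanism}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SU}{\operatorname{SU}}
\newcommand{\MU}{\operatorname{MU}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ALG}{\operatorname{ALG}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Nearly Tight Bounds for Universally Strategyproof\\ Obnoxious Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the location of an obnoxious facility on a line segment with \(n\) strategic agents, each of whom has her distance from the facility as her utility. The universally strategyproof mechanisms of [Chan, Lin, and Wang, 2026] have approximation ratios at most \(1.47359\) for social utility and \(\sqrt n+O(1)\) for minimum utility. We determine almost exactly how far universally strategyproof mechanisms can improve on them. For social utility, we give a \(\frac75\)-approximation for every \(n\). We also prove a lower bound of \(\alpha^*=1.390\ldots\) for every even \(n\), which is attained for two agents. For minimum utility, we show that the optimal ratio in this class is \(\sqrt n-\Theta(n^{1/10})\). Finally, for the larger class of mechanisms that are strategyproof in expectation, we raise the social utility lower bound from \(\frac{105}{88}\approx1.19318\) to \(1+\frac{9}{22+24\ln2}\approx1.2329\), again for every even \(n\).
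\end{abstract}

\section{Introduction}

In strategic facility location, a planner chooses a site using locations reported by self-interested agents. Approximate mechanism design without money~\cite{PT} asks how much of the optimal objective value can be kept if no agent may profit from a false report. When the facility is obnoxious, as a landfill is, each agent wants it far away. The two standard objectives are then the sum and the minimum of the agents' distances to the facility, called social utility and minimum utility.

For social utility on a segment, Cheng et al.~\cite{CYZ} obtained ratio \(3\) deterministically and \(\frac32\) with randomization. Ibara and Nagamochi~\cite{IN} and Feigenbaum and Sethuraman~\cite{FS} showed that a deterministic strategyproof mechanism is a vote between at most two fixed locations. Randomized lower bounds of \(2/\sqrt3\) for social utility and, asymptotically, \(\frac32\) for minimum utility appear in~\cite{FS,FLSWZ}. Chan et al.~\cite{CLW1} showed that a uniformly random location is an \(O(\sqrt n)\)-approximation for minimum utility.

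The work closest to ours is the recent paper of Chan, Lin, and Wang~\cite{CLW2}. Their random threshold dictator has ratio at most \(1.47359\) for social utility. Their uniform lottery with atoms at the endpoints has ratio \(\sqrt n+O(1)\) for minimum utility. They prove lower bounds of \(\frac{105}{88}\) and, asymptotically, \(2\), and suggest that the latter might be raised to \(\Omega(\sqrt n)\).

Both of their mechanisms are \emph{universally} strategyproof: truthful reporting stays optimal even after the random bits are revealed, and hence under any attitude towards risk. Their lower bounds use only strategyproofness in expectation. We ask how much room for improvement remains if the stronger guarantee is kept.

\subsection{Our Results}

Table~\ref{tab} lists our bounds. For social utility, we locate the best ratio that universally strategyproof mechanisms can guarantee for all \(n\) in the interval \([1.390,1.4]\). For two agents we determine it exactly. We also prove a lower bound of \(1.2329\) that requires only strategyproofness in expectation.

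For minimum utility, the optimal ratio of universally strategyproof mechanisms is \(\sqrt n-\Theta(n^{1/10})\). Within this class, the bound suggested in~\cite{CLW2} therefore holds, and the leading constant achieved there is optimal, although that mechanism ignores the reports. Reading the reports does help, by an amount of order exactly \(n^{1/10}\). This lower bound does not cover mechanisms that are strategyproof only in expectation.

\begin{table}[ht]
\centering
\caption{Bounds on a segment. All upper bounds are achieved by universally strategyproof mechanisms. Our social utility lower bounds hold for even \(n\), and our minimum utility bounds hold for large \(n\).}
\label{tab}
\smallskip
\begin{tabular}{llcc}
\toprule
Objective & Bound & Previous best~\cite{CLW2} & This paper\\
\midrule
Social utility & Upper & \(1.47359\) & \(7/5\)\\
Social utility & Lower, universal & \(1.19318\) & \(\alpha^*=1.390\ldots\)\\
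Social utility & Lower, in expectation & \(1.19318\) & \(1.2329\)\\
Minimum utility & Upper & \(\sqrt n+O(1)\) & \(\sqrt n-n^{1/10}/40\)\\
Minimum utility & Lower, universal & \(2-o(1)\) & \(\sqrt n-O(n^{1/10})\)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Additional Related Work}

Obnoxious facilities have also been studied under squared utilities~\cite{YMZ}, with proportional fairness constraints~\cite{Lam}, and with predictions~\cite{IB}. For desirable facilities, lower bounds specific to universal strategyproofness were recently proved for interval covering~\cite{V} and for candidate locations~\cite{KV}. As in those papers, our lower bounds for this class average over profiles in the manner of Yao~\cite{Yao}.

\section{Preliminaries}

There are \(n\) agents with locations \(\x=(x_1,\dots,x_n)\) in a closed segment. A facility at a point \(y\) of the segment gives agent \(i\) utility \(|x_i-y|\). The objectives are
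\[
\SU(\x,y)=\sum_i|x_i-y|\qquad\text{and}\qquad \MU(\x,y)=\min_i|x_i-y|.
\]
A randomized mechanism maps each profile to a random location. For the objective at hand, \(\ALG\) is its expected value under the mechanism and \(\OPT\) is its maximum over \(y\). The mechanism has ratio at most \(\alpha\) if \(\OPT\le\alpha\ALG\) on every profile. Rescaling does not change ratios, so we use whichever segment is convenient. We write \(t_+=\max\{t,0\}\).

A mechanism is \emph{strategyproof} (SP), or SP \emph{in expectation}, if truthful reporting maximizes each agent's expected utility for all reports of the others. It is \emph{universally SP} if it runs a deterministic SP mechanism selected by a random seed that is independent of the reports. The outcome is assumed to be jointly measurable in the seed and the profile.

Let \(a<b\) and \(T=\frac{a+b}2\). A deterministic mechanism \(f\) with range \(\{a,b\}\) is a \emph{vote with threshold \(T\)} if, whenever \(f(\x)=b\) and \(f(\x')=a\), some agent has \(\sgn(x_i-T)<\sgn(x_i'-T)\). On profiles with no agent at \(T\), the outcome of a vote depends only on the set of agents to the left of \(T\). Enlarging this set can only change the outcome from \(a\) to \(b\).

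\begin{lemma}[{\cite[Theorem 4]{FS}}, building on \cite{IN}]\label{lem:char}
A deterministic mechanism is SP if and only if it is constant or a vote.
\end{lemma}

Two-agent lower bounds for social utility extend to every even \(n\) by a standard argument (cf.~\cite{Lu}). Run an \(n\)-agent mechanism on \(n/2\) copies of each of two reports. The ratio does not increase. Changing the copies one at a time shows that SP and universal SP are both inherited.

\section{Social Utility}

In this section the segment is \([-1,1]\). Let \(X\) be the location of a uniformly random agent, let \(m=\E X\), and let \(w(y)=\E|X-y|\). The function \(w\) is convex and \(w(\mp1)=1\pm m\), so \(\OPT=n(1+|m|)\).

\subsection{Upper Bound}

The first branch of our mechanism is the random threshold dictator of~\cite{CLW2}, restricted to central thresholds. The second is an endpoint vote with a random quota.

\begin{mechanism}\label{mec:su}
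With probability \(\frac47\), draw \(T\) uniformly from \([-\frac25,\frac25]\) and, independently, a uniform agent \(j\). Output \(\max\{-1,2T-1\}\) if \(x_j>T\), and \(\min\{1,2T+1\}\) otherwise.

With probability \(\frac37\), draw \(Q\) uniformly from \([\frac1{10},\frac9{10}]\). Output \(-1\) if at least \(Qn\) reports are positive, and \(1\) otherwise.
\end{mechanism}

\begin{theorem}\label{thm:su-up}
For every \(n\), Mechanism~\ref{mec:su} is universally SP and has ratio at most \(\frac75\) for social utility.
\end{theorem}

We first compute the social utility. Split the agents into sets \(R\) and \(L\), with \(x_i\ge0\) on \(R\) and \(x_i\le0\) on \(L\). Write \(\E_R[g(X)]=\frac1n\sum_{i\in R}g(x_i)\), and likewise \(\E_L\). Let \(s=|R|/n\) and \(\hat X=\min\{|X|,0.4\}\), and let \(B\) be \(0.75(s-0.5)\) truncated to \([-0.3,0.3]\). Define
\begin{equation}\label{eq:gamma}
\Gamma=2mB+\E_R[2m\hat X-\hat X^2]-\E_L[2m\hat X+\hat X^2]+P_1+P_2,
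\end{equation}
where
\[
P_1=2\int_0^{0.4}\Pr[X>t]\,\E(2t-1-X)_+\,dt,\qquad
P_2=2\int_0^{0.4}\Pr[X<-t]\,\E(2t-1+X)_+\,dt.
\]

\begin{lemma}\label{lem:formula}
If \(R=\{i:x_i>0\}\), then \(\ALG/n=1+\frac57\Gamma\).
\end{lemma}

\begin{proof}
The second branch selects \(-1\) with probability \(\frac12+\frac53B\), so it contributes \(\frac37+\frac57\cdot2mB\). In the first branch, \(T\) has unconditional density \(\frac57\). A threshold \(T=t>0\) gives average utility
\[
w(1)+\Pr[X>t]\bigl(w(2t-1)-w(1)\bigr)
=1-m+2\Pr[X>t]\bigl(m-t+\E(2t-1-X)_+\bigr).
\]
For almost every \(t\), the threshold \(-t\) gives the same expression with \((X,m)\) replaced by \((-X,-m)\). Integrating both over \(t\in[0,0.4]\) proves the claim.
\end{proof}

The next lemma is proved in Appendix~\ref{app:ineq} by reducing it to three quadratic inequalities.

\begin{lemma}\label{lem:ineq}
If \(m\ge0\), then \(\Gamma\ge m-0.4\) for every split \((R,L)\) as above.
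\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:su-up}]
Fixing the random choices gives a vote, so the mechanism is universally SP. Reflecting the profile and exchanging \(R\) and \(L\) leaves \(\Gamma\) unchanged. Lemma~\ref{lem:ineq} thus gives \(\Gamma\ge|m|-0.4\) on every profile. By Lemma~\ref{lem:formula}, \(\ALG/n\ge\frac57(1+|m|)\).
\end{proof}

\subsection{Lower Bound for Universal Strategyproofness}

Let \(U,U_1,U_2,\dots\) be independent and uniform on \([0,\frac12]\), and define
\[
Z=U_1-U_1U_2+U_1U_2U_3-\cdots,\qquad
h=\E\frac1{1-Z},\qquad \alpha^*=1+\frac1{2h}.
\]
Then \(Z\in[0,\frac12]\), and \(Z\) has the same law as \(U(1-Z)\). In particular, \(Z\) has no atoms and
\begin{equation}\label{eq:stat}
\Pr[Z>t]=\E\frac{(1-Z-2t)_+}{1-Z}\qquad(t\ge0).
\end{equation}
The moments \(\mu_k=\E Z^k\) satisfy \(2^k(k+1)\mu_k=\E(1-Z)^k\). This gives
\[
\mu_1=\tfrac15,\quad\mu_2=\tfrac3{55},\quad\mu_3=\tfrac{31}{1815},\quad
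\mu_4=\tfrac{833}{143385},\quad \mu_5=0.00209\ldots
\]
Since \(Z\le\frac12\), the difference \(h-(1+\mu_1+\dots+\mu_4)\) lies in \([\mu_5,2\mu_5]\). Hence \(1.2795<h<1.2817\) and \(1.390<\alpha^*<1.391\).

\begin{theorem}\label{thm:su-univ}
For every even \(n\), every universally SP mechanism has ratio at least \(\alpha^*\) for social utility. For \(n=2\), some universally SP mechanism has ratio exactly \(\alpha^*\).
\end{theorem}

We use the profiles \((-u,1)\) and \((-1,u)\), each of which has optimum \(3-u\). For a deterministic mechanism \(f\), let \(W_f(u)\) be the sum of its social utilities on these two profiles.

\begin{lemma}\label{lem:det}
Every deterministic SP mechanism \(f\) satisfies \(\E\frac{W_f(Z)-4}{1-Z}\le0\).
\end{lemma}

\begin{proof}
If both profiles receive the same location \(y\), then
\begin{equation}\label{eq:same}
W_f(u)=2+|y-u|+|y+u|\le4.
\end{equation}
So let \(f\) be a vote between \(a=T-\ell\) and \(b=T+\ell\). After reflecting the segment and swapping the agents if necessary, \(0\le T<1\). We ignore the null events \(u=0\) and \(u=T\).

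In every profile \((-u,1)\), and in every profile \((-1,u)\) with \(u>T\), only agent \(1\) is to the left of \(T\). These profiles therefore have a common outcome. The remaining profiles have both agents to the left of \(T\) and receive \(b\). If the common outcome is \(b\), then \eqref{eq:same} applies.

Suppose that it is \(a\). Fix \(T\) and this assignment of profiles to \(T\pm\ell\). The expectation in the lemma is then convex in \(\ell\in[0,1-T]\). At \(\ell=0\) it is nonpositive by \eqref{eq:same}. At \(\ell=1-T\) we have \(a=2T-1\) and \(b=1\). The social utility on \((-u,1)\) is then \(1+u+2(1-u-2T)_+\). On \((-1,u)\) it is \(3-u\) if \(u<T\), and \(1+u\) if \(u>T\). Thus
\[
W_f(u)-4=2(1-u-2T)_+-2(1-u)\one[u>T],
\]
and the expectation is zero by \eqref{eq:stat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:su-univ}]
It suffices to consider two agents. Averaging Lemma~\ref{lem:det} over the seed of a mechanism with ratio \(\alpha\) gives
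\[
4h\ge\frac2\alpha\,\E\frac{3-Z}{1-Z}=\frac{2(1+2h)}\alpha .
\]
Hence \(\alpha\ge\alpha^*\). Appendix~\ref{app:two} gives the matching mechanism.
\end{proof}

\subsection{Lower Bound for Strategyproofness in Expectation}

As in~\cite{CLW2}, we combine incentive constraints to bound a weighted sum of social utilities. We place the agents on a geometric grid, along which the constraints telescope. This lets us use arbitrarily many profiles.

\begin{theorem}\label{thm:su-exp}
For every even \(n\), every mechanism that is SP in expectation has ratio at least \(1+\frac9{22+24\ln2}>1.2329\) for social utility.
\end{theorem}

Consider a two-agent SP mechanism \(f\). Mixing it equally with its mirror image \(-f(-x_2,-x_1)\) preserves SP and does not increase the ratio, so assume that \(f\) is symmetric. For \(u,y\in[0,1)\), let \(Y\) be the outcome on \((-u,y)\), and put
\[
D_{u,y}(t)=\E|t-Y|-1,\quad L(u,y)=D_{u,y}(-u),\quad R(u,y)=D_{u,y}(y),\quad z(u,y)=-\E Y.
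\]
The function \(D_{u,y}\) is convex and \(D_{u,y}(\pm1)=\pm z(u,y)\). The social utility is \(2+W(u,y)\), where \(W=L+R\). The optimum is \(2+|y-u|\). Symmetry gives \(R(u,y)=L(y,u)\) and \(z(u,u)=0\), so convexity gives \(R(u,u)\le0\).

\begin{lemma}\label{lem:three}
For \(u,y,t\in[0,1)\),
\begin{align}
R(u,y)&\le\theta R(u,t)+(1-\theta)z(u,y),&&\theta=\tfrac{1-y}{1-t},\quad\text{if }t\le y,\label{eq:R}\\
L(u,y)&\le\theta L(t,y)-(1-\theta)z(u,y),&&\theta=\tfrac{1-u}{1-t},\quad\text{if }t\le u,\label{eq:L}\\
L(u,y)&\le\theta R(u,t)-(1-\theta)z(u,y),&&\theta=\tfrac{1-u}{1+t}.\label{eq:X}
\end{align}
\end{lemma}

\begin{proof}
Apply convexity of \(D_{u,y}\) on \([t,1]\), \([-1,-t]\), and \([-1,t]\), respectively. Then use \(D_{u,y}(t)\le R(u,t)\), which is SP for agent \(2\) located at \(t\), or \(D_{u,y}(-t)\le L(t,y)\), which is SP for agent \(1\) located at \(-t\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:su-exp}]
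Let \(a=\frac13\) and \(b=\frac15\). For an integer \(k\ge1\), set \(\rho=4^{-1/k}\) and \(y_j=1-\frac23\rho^j\), so that \(y_0=a\) and \(y_k=\frac56\). Write
\(\langle g\rangle=(1-\rho)\sum_{j=1}^k\rho^{k-j}g(y_j)\), and note that \(\langle1\rangle=\frac34\).

Adding \eqref{eq:R} and \eqref{eq:L} cancels \(z\) and gives, for \(i,j\ge1\),
\[
W(y_i,y_j)\le\rho\bigl(L(y_{i-1},y_j)+R(y_i,y_{j-1})\bigr).
\]
The sums \(S_l=\sum_{i=1}^lW(y_i,y_{l+1-i})\) therefore satisfy \(S_l\le\rho(S_{l-1}+2L(a,y_l))\), with \(S_0=0\). Iterating yields \(\frac{1-\rho}{2\rho}S_k\le\langle L(a,\cdot)\rangle\).

We bound \(L(a,y)\) in two ways. The first is \eqref{eq:X} with \(t=a\). The second is \eqref{eq:L} with \(t=b\), followed by \eqref{eq:X} with \(t=a\). They give
\[
L(a,y)\le\tfrac12R(a,a)-\tfrac12z(a,y),\qquad
L(a,y)\le\tfrac12R(b,a)-\tfrac16z(a,y)-\tfrac13z(b,y).
\]
Combining them with weights \(\frac14\) and \(\frac34\), we obtain
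\begin{equation}\label{eq:diag}
\tfrac{1-\rho}{2\rho}S_k\le\tfrac3{32}R(a,a)+\tfrac9{32}R(b,a)
-\tfrac14\langle z(a,\cdot)\rangle-\tfrac14\langle z(b,\cdot)\rangle.
\end{equation}

Two more profiles cancel the last two terms. Adding \eqref{eq:X} with \(t=a\) to \eqref{eq:R} with \(t=\frac56\) gives
\[
W(a,\tfrac{11}{12})\le\tfrac12\bigl(R(a,a)+R(a,\tfrac56)\bigr),\qquad
W(b,\tfrac9{10})\le\tfrac35\bigl(R(b,a)+R(b,\tfrac56)\bigr).
\]
Iterating \eqref{eq:R} along the grid gives \(R(u,\frac56)\le\frac14R(u,a)+\langle z(u,\cdot)\rangle\). Together with \eqref{eq:diag}, these inequalities imply
\[
\Phi:=\tfrac{1-\rho}{2\rho}S_k+\tfrac12W(a,\tfrac{11}{12})+\tfrac5{12}W(b,\tfrac9{10})
\le\tfrac{13}{32}R(a,a)+\tfrac{19}{32}R(b,a).
\]
Now apply Lemma~\ref{lem:three} with \(t=b\). Since \(R(b,b)\le0\) and \(z(a,a)=0\),
\[
R(b,a)\le\tfrac16z(b,a),\qquad
R(a,a)=L(a,a)\le\tfrac56L(b,a)\le-\tfrac5{18}z(b,a).
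\]
Hence \(R(b,a)\le-\frac35R(a,a)\), and \(\Phi\le\frac1{20}R(a,a)\le0\).

With the weights appearing in \(\Phi\), the average social utility is thus at most \(2\). As \(k\to\infty\), the total weight tends to \(\ln2+\frac{11}{12}\), and the weighted sum of \(|y-u|\) tends to
\[
\frac13\int_0^{\ln4}\Bigl|e^{-t}-\frac{e^t}4\Bigr|\,dt+\frac12\cdot\frac7{12}+\frac5{12}\cdot\frac7{10}
=\frac16+\frac7{12}=\frac34 .
\]
The average optimum therefore tends to \(2+\frac{9}{11+12\ln2}\). Dividing by \(2\) proves the theorem.
\end{proof}

\section{Minimum Utility}

Throughout this section, \(n\) is large, \(\eps=n^{-2/5}\), and \(d(y)=\MU(\x,y)\). Note that \(\eps\sqrt n=n^{1/10}\).

\subsection{Upper Bound}

The segment is \([0,1]\). We keep the endpoint atoms and the gap decomposition used in~\cite{CLW2}, and replace the uniform draw by a vote between two nearby points. Set
\[
q=\frac2{\sqrt n},\qquad \ell=\frac{n^{-3/5}}6,\qquad K=n^{4/5},\qquad
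\eta=\frac{\ell n}K=\frac\eps6,\qquad \nu(T)=|\{i:x_i\le T\}|.
\]

\begin{mechanism}\label{mec:mu}
With probability \(q\) each, output \(0\), output \(1\), or output a uniform point of \([0,2\ell]\cup[1-2\ell,1]\). With the remaining probability \(1-3q\), draw \(T\in[\ell,1-\ell]\) and \(Q\in[-K,K]\) independently and uniformly. Output \(T+\ell\) if \(\nu(T)\ge nT+Q\), and \(T-\ell\) otherwise.
\end{mechanism}

\begin{theorem}\label{thm:mu-up}
For all sufficiently large \(n\), Mechanism~\ref{mec:mu} is universally SP and has ratio at most \(\sqrt n-n^{1/10}/40\) for minimum utility.
\end{theorem}

\begin{proof}
Every realization is constant or a vote, which proves universal SP. If an endpoint is optimal, the ratio is at most \(1/q=\sqrt n/2\). Otherwise, among the \(n+1\) gaps into which the agents cut the segment, a longest one is internal. It has some length \(G\ge\frac1{n+1}\), and \(\OPT=G/2\).

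Let \(A\) be the integral of \(d\) over the other \(n\) gaps, and let \(V=\sum(g-1/n)^2\), summed over their lengths \(g\). A gap of length \(g\) contributes at least \(g^2/4\) to \(\int d\), with equality for internal gaps. Hence
\begin{equation}\label{eq:area}
\int_0^1d=\frac{G^2}4+A,\qquad 4A\ge V+\frac{1-2G}n.
\end{equation}

Put \(\chi=1\) if \(|\nu(T)-nT|\le K\) for all \(T\in[0,1]\), and \(\chi=0\) otherwise. Let \(\theta(T)\) be \((\nu(T)-nT)/K\) truncated to \([-1,1]\), and let \(c(y)\) count the agents in \([y-\ell,y+\ell]\). The vote outputs \(T\pm\ell\) with probability \((1\pm\theta(T))/2\). Its density at \(y\in[2\ell,1-2\ell]\) is therefore at least
\[
1+\frac{\theta(y-\ell)-\theta(y+\ell)}2\ge1+\chi\eta-\frac{c(y)}{2K}.
\]
On the two remaining strips, the third branch supplies density \(q/(4\ell)\ge2\). Thus
\begin{equation}\label{eq:alg}
\frac{\ALG}{1-3q}\ge(1+\chi\eta)\int_0^1d(y)\,dy-\frac1{2K}\int_0^1c(y)d(y)\,dy.
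\end{equation}

Call an internal gap \emph{short} if its length is below \(\frac2{3n}\). There are at most \(9n^2V\) short gaps. The count \(c(y)\) is at most \(1+3\ell n\) plus the number of short gaps inside \([y-\ell,y+\ell]\), and it is zero if \(d(y)>\ell\). The integral of \(d\) within distance \(\ell\) of any one agent is at most \(\ell^2\). So is its integral over the part of the longest gap where \(d\le\ell\). Consequently,
\[
\frac1{2K}\int_0^1c(y)d(y)\,dy\le\frac{1+3\ell n}{2K}(A+\ell^2)+\frac{9n^2\ell^2}{2K}V
\le1.6\eta(A+\ell^2)+\frac V8.
\]
Substituting this and \eqref{eq:area} into \eqref{eq:alg}, and using \(\ell^2=o(1/n)\), gives
\begin{equation}\label{eq:main}
\frac{4\ALG}{1-3q}\ge(1+\chi\eta)G^2+(1+\chi\eta-1.6\eta)\frac{1-2G}n+0.4V-o\Bigl(\frac\eta n\Bigr).
\end{equation}

If \(G>4/\sqrt n\), the right side is at least \(G^2-2/n\ge\frac78G^2\), and the ratio is at most \(0.6\sqrt n\). Assume from now on that \(G\le4/\sqrt n=o(\eta)\).

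If \(\chi=1\), the right side of \eqref{eq:main} is at least \((1+\eta)G^2+(1-0.6\eta-o(\eta))/n\).

If \(\chi=0\), choose \(T\) with \(|\nu(T)-nT|>K\). The first \(\nu(T)\) gaps have total length within \(G\) of \(T\). Sum \(g-1/n\) over them, omitting the chosen longest gap if it is present. The sum exceeds \(K/n-2G\) in absolute value. By Cauchy--Schwarz,
\[
V\ge(K/n-2G)^2/n=(6-o(1))\eta/n.
\]
The right side of \eqref{eq:main} is then at least \(G^2+(1+0.8\eta-o(\eta))/n\).

In both cases, the AM--GM inequality bounds it below by \(\frac{2G}{\sqrt n}(1+0.2\eta-o(\eta))\). Since \(q=o(\eta)\), the ratio is at most \(\sqrt n-(\frac1{30}-o(1))n^{1/10}\).
\end{proof}

\subsection{Lower Bound}

\begin{theorem}\label{thm:mu-low}
There is an absolute constant \(C_0\) such that, for all sufficiently large \(n\), every universally SP mechanism has ratio at least \(\sqrt n-C_0n^{1/10}\) for minimum utility.
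\end{theorem}

We hide a hole of length \(1/\sqrt n\) in a nearly uniform grid. A vote could detect the hole by counting the agents on one side of its threshold, and we counter this in two ways. A random distortion of the grid adds noise to the count. Stacks of agents at the edges of the hole push the outcome away from the hole whenever the threshold lies outside it.

\paragraph{The random profile.}
Set \(r=\frac1{2\sqrt n}\), \(J=\lceil\eps n\rceil\), and \(M=n-6J\). We take the segment to be \(S=[r,1-r]\). Define
\[
\psi(y)=\bigl(\eps^{3/4}+y(1-y)\bigr)^{2/3}\quad\text{for }y\in[0,1],\qquad \psi(y)=\sqrt\eps\quad\text{otherwise}.
\]
On \([0,1]\) we have \(\sqrt\eps\le\psi\le1\), \((\psi')^2\le1/\psi\), and \(|\psi''|\le2/\psi^2\). Also \(\int_0^1\psi'=0\) and \(\int_0^11/\psi=O(1)\). Since \(r=o(\eps)\), the following estimates hold uniformly for \(|\omega|\le\sqrt\eps\) and \(y,y'\in[0,1]\) with \(|y-y'|\le4r\):
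\begin{equation}\label{eq:psi}
\frac{\psi(y')}{\psi(y)}=1+o(1),\qquad
(\omega\psi'(y))^2\le\frac\eps{\psi(y)}\le\sqrt\eps,\qquad
|\omega\psi'(y')-\omega\psi'(y)|=o\Bigl(\frac\eps{\psi(y)}\Bigr).
\end{equation}

Let \(C\) be a large absolute constant, and put \(\gamma=C\eps\int_0^11/\psi\). In the next two lemmas, the constants in \(O(\cdot)\) do not depend on \(C\), and \(n\) is large in terms of \(C\). Draw \(\omega\) uniformly from \([-\sqrt\eps,\sqrt\eps]\). Given \(\omega\), draw \(z\in[0,1]\) with density
\[
p_\omega(z)=1+\omega\psi'(z)-\frac{C\eps}{\psi(z)}+\gamma\ \in\ [\tfrac12,2].
\]
Independently, draw \(\phi\) uniformly from \([0,1]\).

The map \(F(y)=y+\omega\psi(y)\) is an increasing bijection of \(\mathbb R\) with slope \(1+o(1)\). The \emph{grid} consists of the \(n-2J\) points
\[
F^{-1}\bigl((j+\phi)/M\bigr),\qquad j\in\mathbb Z,\quad -2J\le j<M+2J.
\]
It extends beyond both ends of \([0,1]\), because \(|F(0)|=|F(1)-1|\le\eps\). Move every grid point in \((z-r,z+r)\) to \(z-r\), and add \(J\) points at each of \(z-r\) and \(z+r\). Finally, project all \(n\) points onto \(S\) and assign them to the agents by a uniformly random permutation.

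If \(z\in[2r,1-2r]\), then \(d(z)\ge r\). Hence
\begin{equation}\label{eq:opt}
\E\OPT\ge r(1-8r).
\end{equation}
Let \(e(y)\) be the distance from \(y\) to the unmodified grid, and let \(H(t)=(r-|t|)_+\). Both edges of the hole are occupied before the projection, and the projection does not increase distances to points of \(S\). Therefore
\[
d(y)\le D(y):=e(y)+H(y-z)\qquad(y\in S).
\]

\begin{lemma}\label{lem:flat}
For \(y\in S\), let \(s(y)=\E[e(y)\mid\omega]\). Then
\[
4n\,s(y)=1-\omega\psi'(y)+O\Bigl(\frac\eps{\psi(y)}\Bigr),\qquad
4n\,\E[D(y)\mid\omega]\le2+\gamma-\frac{(C-O(1))\eps}{\psi(y)}.
\]
\end{lemma}

\begin{proof}
Given \(\omega\), the distance from \(MF(y)-\phi\) to the nearest integer has mean \(\frac14\). By \eqref{eq:psi}, the slope of \(F\) within distance \(r\) of \(y\) is \(1+\omega\psi'(y)+o(\eps/\psi(y))\). Its reciprocal is \(1-\omega\psi'(y)+O(\eps/\psi(y))\). Since \(M=n(1-O(\eps))\), the first claim follows.

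Next, \(\int H=r^2=\frac1{4n}\), so \eqref{eq:psi} gives \(4n\,\E[H(y-z)\mid\omega]=p_\omega(y)+o(\eps/\psi(y))\). When the two estimates are added, the terms \(\omega\psi'(y)\) cancel.
\end{proof}

The main step is to show that counting agents adds little to knowing \(\omega\).

\begin{lemma}\label{lem:count}
Let \(a=T-\ell\) and \(b=T+\ell\) be points of \(S\), with \(\ell>0\) arbitrary, and let \(k\) be an integer. Let \(\nu\) be the number of agents to the left of \(T\). Put \(Y=b\) if \(\nu\ge k\), and \(Y=a\) otherwise. If \(C\) is a sufficiently large absolute constant, then \(4n\,\E D(Y)\le2+\gamma+O(\eps)\), uniformly in \(a,b,k\).
\end{lemma}

\begin{proof}
The variable \(X=3J+MF(T)\) depends only on \(\omega\). It is uniform on an interval of length
\[
\Lambda=2M\sqrt\eps\,\psi(T)\ge J\ge1/\eps.
\]
The number of unmodified grid points to the left of \(T\) is within \(1\) of \(X-J\). The projection moves no point across \(T\). Hence, almost surely,
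\[
\begin{aligned}
|\nu-(X-J)|&\le1&&\text{if }z>T+r,\\
|\nu-(X+J)|&\le1&&\text{if }z<T-r,\\
|\nu-X|&\le2\sqrt n&&\text{if }|z-T|<r.
\end{aligned}
\]
Put \(Y_0=b\) if \(X\ge k\), and \(Y_0=a\) otherwise. As \(Y_0\) is a function of \(\omega\), Lemma~\ref{lem:flat} applies to it. With \(\delta=\one[\nu\ge k]-\one[X\ge k]\), we have \(D(Y)-D(Y_0)=\delta(D(b)-D(a))\). Define
\[
\delta'=\one[z<T-r,\ k-J\le X<k]-\one[z>T+r,\ k\le X<k+J].
\]

When \(|z-T|>r\), we have \(\delta=\delta'\) unless \(X\) is within \(1\) of \(k\pm J\). This exceptional event depends only on \(\omega\) and has probability \(O(\eps)\). By Lemma~\ref{lem:flat}, it contributes \(O(\eps/n)\). The event \(|z-T|<r\) has probability at most \(4r\), and \(e=O(1/n)\), so on this event the terms involving \(e\) also contribute \(O(\eps/n)\). Finally, \(\delta'\) does not depend on \(\phi\). Writing \(g(t)=H(t-\ell)-H(t+\ell)\), we conclude that
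\[
\E D(Y)-\E D(Y_0)=E_1+E_2+E_3+O(\eps/n),
\]
where
\[
E_1=\E[\delta'(s(b)-s(a))],\quad E_2=\E[\delta'g(z-T)],\quad
E_3=\E\bigl[\delta\,g(z-T)\one[|z-T|<r]\bigr].
\]

Let \(\pi=\Pr[|X-k|\le J]\) and \(A=\int_r^\infty H(t-\ell)\,dt\). The function \(g\) is odd and equals \(H(t-\ell)\) for \(t>r\), so \(\delta'g(z-T)\le0\). Moreover, \(g(z-T)\) vanishes unless \(z\) is within \(r\) of \(a\) or \(b\), and there \(p_\omega\ge\frac12\). Thus
\[
E_2\le-A\pi/2.
\]

\emph{Case 1: \(\ell\ge2r\).} Here \(E_3=0\) and \(A=\frac1{4n}\). Lemma~\ref{lem:flat} and \eqref{eq:psi} give \(|s(b)-s(a)|=o(1/n)\), so \(|E_1|\le\pi\cdot o(1/n)\) and \(E_1+E_2\le0\). The claim follows from Lemma~\ref{lem:flat} applied to \(Y_0\).

\emph{Case 2: \(\ell<2r\).} Now Lemma~\ref{lem:flat} and \eqref{eq:psi} give \(E_1=O(\eps/(n\psi(T)))\). Also \(A\ge\frac12\min\{\ell,r\}^2\ge\ell^2/8\). In \(E_3\) we have \(|g|\le2\ell\), and \(\delta\ne0\) requires \(|X-k|\le2\sqrt n\). Therefore
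\[
E_3\le2\ell\cdot4r\cdot\frac{4\sqrt n}\Lambda=\frac{16\ell}\Lambda.
\]
If \(k\) is farther than \(2\sqrt n\) from the range of \(X\), then \(E_3=0\) and \(E_2+E_3\le0\). Otherwise \(\pi\ge J/(2\Lambda)\), because \(\Lambda\ge J\) and \(\sqrt n=o(J)\). Then
\[
E_2+E_3\le\frac{16\ell-J\ell^2/32}\Lambda\le\frac{2048}{J\Lambda}
=O\Bigl(\frac1{n^2\eps^{3/2}\psi(T)}\Bigr)=O\Bigl(\frac\eps{n\psi(T)}\Bigr),
\]
where the last step uses \(n\eps^{5/2}=1\). Since \(\psi(a),\psi(b)\le2\psi(T)\), Lemma~\ref{lem:flat} yields
\[
4n\,\E D(Y)\le2+\gamma-\frac{(C/2-O(1))\eps}{\psi(T)}.
\]
A sufficiently large \(C\) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mu-low}]
Fix \(C\) as above, so that \(\gamma=O(\eps)\). Consider a vote with threshold \(T\). Almost surely, no agent is at \(T\). Given the multiset of locations, the agents to the left of \(T\) form a uniformly random subset of size \(\nu\). By monotonicity, the probability of the right candidate is a nondecreasing function of \(\nu\) alone. Any such function is a convex combination of the functions \(\one[\nu\ge k]\), \(0\le k\le n+1\).

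By Lemma~\ref{lem:count}, every vote therefore has expected minimum utility at most \((1+O(\eps))/(2n)\). Lemma~\ref{lem:flat} gives the same bound for constant mechanisms. By Lemma~\ref{lem:char} and averaging over the seed, it holds for every universally SP mechanism. Comparing with \eqref{eq:opt}, the ratio is at least \(2nr(1-O(\eps))=\sqrt n-O(n^{1/10})\).
\end{proof}

\section{Conclusion}

For universally strategyproof mechanisms on a segment, we determined the optimal minimum utility ratio up to the constant in its second-order term. We also determined the optimal social utility ratio over all \(n\) to within \(0.01\). We do not know the exact value of the latter in \([\alpha^*,\frac75]\). For strategyproofness in expectation, we do not claim that Theorem~\ref{thm:su-exp} is tight. Its proof uses only two agents, and it would be interesting to know whether more agents force a larger ratio.

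\appendix
\section{Quadratic Inequalities for the Social Utility Upper Bound}\label{app:ineq}

We prove Lemma~\ref{lem:ineq}, that is, \(\Sigma:=\Gamma-m+0.4\ge0\) when \(m\ge0\). All decimals are exact. Put
\[
\Delta=\E_R[1-X],\qquad M=m+\Delta,\qquad e=s-0.5,\qquad d=M-0.4,\qquad V=\E_L\hat X.
\]
Then \(v:=\E_L|X|=s-M=0.1+e-d\). We have \(0\le m\le M\le s\), \(V\le v\), and \(M\ge2e\).

We first bound three terms of \eqref{eq:gamma}. On \(R\) we have \(0.4X\le\hat X\le0.4\), so
\begin{equation}\label{eq:a}
\E_R[2m\hat X-\hat X^2]\ge(2m-0.4)\E_R\hat X\ge0.4s(2m-0.4)-0.4\Delta(2m-0.4)_+.
\end{equation}
Since \(\E(2t-1+X)_+\ge2st-\Delta\),
\begin{equation}\label{eq:b}
P_2\ge\E_L[2s\hat X^2-2\Delta\hat X].
\end{equation}
For \(t\le0.4\) we have \(\Pr[X>t]\ge s-\Delta/0.6\). Also \(2\int_0^{0.4}(2t-1+u)_+\,dt=\frac12(u-0.2)_+^2\) for \(u\in[0,1]\). Using \(-X\ge\hat X\) on \(L\) and \((\hat X-0.2)_+^2\le0.04\), we get
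\begin{equation}\label{eq:c}
P_1\ge\tfrac s2\E_L(\hat X-0.2)_+^2-\Delta/30.
\end{equation}

\paragraph{Case 1: \(s\ge\frac34\).}
Here \(B\ge\frac3{16}\) and \(\E_L[2m\hat X+\hat X^2]\le0.2m+0.04\). Dropping \(P_1,P_2\ge0\) gives
\[
\Sigma\ge0.36-0.825m+(2m-0.4)\E_R\hat X,\qquad\text{where }0.4m\le\E_R\hat X\le0.4.
\]
For \(m\le0.2\), this is at least \(0.2-0.025m>0\). For \(m\ge0.2\), it is at least \(0.8m^2-0.985m+0.36\), which has negative discriminant.

\medskip
In the other two cases, \(B\ge0.75e\). Substituting \eqref{eq:a}, \eqref{eq:b}, and \(m=M-\Delta\) into \eqref{eq:gamma} gives
\begin{align}
\Sigma&\ge0.4-M+1.5eM+0.4s(2M-0.4)-2MV+2e\,\E_L\hat X^2+P_1+H\notag\\
&=2d^2+0.3de-0.04e+2M(v-V)+2e\,\E_L\hat X^2+P_1+H,\label{eq:sigma}
\end{align}
where \(H=\Delta\bigl(0.6-2.3e-0.4(2m-0.4)_+\bigr)\).

\paragraph{Case 2: \(\frac12\le s<\frac34\).}
From \(\hat X^2\ge0.4\hat X-0.04\) and \(2M\ge0.8e\), we obtain
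\[
2M(v-V)+2e\,\E_L\hat X^2\ge0.8ev-0.08e(0.5-e).
\]
Thus \(\Sigma\ge2d^2-0.5de+0.88e^2+H\). If \(m\le0.2\), then \(H\ge0\). Otherwise, since \(e<\frac14\),
\[
H=\Delta(0.44-2.3e-0.8d+0.8\Delta)\ge\Delta(0.8\Delta-0.54e-0.8d)\ge-\frac{(0.54e+0.8d)^2}{3.2}.
\]
Either way, \(H\ge-0.4d^2-0.19e^2\). Hence \(\Sigma\ge1.6d^2-0.5de+0.69e^2\ge0\).

\paragraph{Case 3: \(s<\frac12\).}
Put \(\xi=-2e\in(0,1]\). Since \(m<\frac12\), we have \(H\ge0.36\Delta\ge\Delta/30\). We claim that
\begin{equation}\label{eq:d}
\tfrac s2(u-0.2)_+^2-\xi u^2\ge-\xi(0.2+0.6\xi)u\qquad(0\le u\le0.4).
\end{equation}
With \(g=u-0.2-0.6\xi\), this reads \(\frac s2(u-0.2)_+^2\ge\xi ug\), which is clear if \(g\le0\). If \(g>0\), then \(\xi<\frac13\) and \(s>\frac13\). In that case \(\frac s2(g+0.6\xi)^2\ge\frac16\cdot2.4\,\xi g\ge\xi ug\), as claimed.

By \eqref{eq:c}, \eqref{eq:sigma}, \eqref{eq:d}, and \(V\le v\),
\[
\Sigma\ge2d^2-0.15d\xi+0.02\xi-\xi(0.2+0.6\xi)v
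=2d^2+(0.05+0.6\xi)\xi d+(0.04+0.3\xi)\xi^2.
\]
This is nonnegative, because \((0.05+0.6\xi)^2\le8(0.04+0.3\xi)\) on \([0,1]\). \qed

\section{An Optimal Universally Strategyproof Mechanism for Two Agents}\label{app:two}

We complete the proof of Theorem~\ref{thm:su-univ}. Put \(\beta=1/\alpha^*\) and \(c=1-\beta\). Then \(ch=\beta/2\), and so \(c<\beta/2\). Consider the equation
\[
p(u)=\frac c{(1-u)^2}-\E\bigl[U\,p(U(1-u))\bigr].
\]
Since \(\E U=\frac14\), the right side is a contraction on \(C[0,\frac12]\). It preserves the closed set of functions with \(0\le p(u)\le c/(1-u)^2\), because these are bounded by \(4c\). So the equation has a solution in this set, and the same formula extends it to a nonnegative function on \([0,1)\).

Let \(P(u)=\int_0^up\) and \(\Pi=P(\frac12)\le c\). The function \(P(u)-\E P(U(1-u))-c/(1-u)\) has derivative zero. Averaging it over \(u=Z\) shows that its value is \(-ch\). Thus
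\begin{equation}\label{eq:poisson}
P(u)-\E P(U(1-u))=\frac c{1-u}-\frac\beta2\qquad(0\le u<1).
\end{equation}

\begin{mechanism}
With probability \(\Pi\), draw \(t\in[0,\frac12]\) with density \(p/\Pi\), and output \(2t-1\) if some report exceeds \(t\), and \(1\) otherwise. With probability \(\Pi\), run the mirror image of this rule. With probability \(1-2\Pi\), output the endpoint farther from a uniformly chosen agent, breaking ties by a fair coin.
\end{mechanism}

This is a mixture of votes, so it is universally SP. By symmetry, consider agents at \(x\) and \(y\) with \(|x|\le y\). The default outputs \(1\) and \(-1\) of the first two branches average to utility \(1\) per agent. For \(t<y\), changing the output from \(1\) to \(2t-1\) adds
\[
g(x,y,t)=y+\max\{x,2t-1\}-2t
\]
to the average utility.

Suppose first that \(x>0\), and let \(m=(x+y)/2\). Then \(g\ge2m-1\), and \(2m-1>0\) implies \(y>\frac12\). Hence
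\[
\ALG/2\ge1+(1-2\Pi)m+\Pi(2m-1)=1+m-\Pi\ge\beta(1+m).
\]

Now let \(x=-u\le0\). The third branch has average utility at least \(1\), so
\[
\ALG/2\ge1+\int_0^{\min\{y,1/2\}}p(t)\,g(-u,y,t)\,dt+\int_0^{\min\{u,1/2\}}p(t)\,g(-y,u,t)\,dt.
\]
As \(y\) grows, the first integral increases at rate at most \(\Pi<\beta/2\), because \(g(-u,y,y)\le0\). The second does not increase. The target \(\beta(1+\frac{y-u}2)\) increases at rate \(\beta/2\), so it suffices to treat \(y=1\). There \(g(-u,1,t)=(1-u-2t)_+\) and \(g(-1,u,t)=u-1\). If \(u=1\), both integrals vanish and the claim is clear. Otherwise, integration by parts and \eqref{eq:poisson} bound the right side below by
\[
1+(1-u)\bigl(\E P(U(1-u))-P(u)\bigr)=\beta\Bigl(1+\frac{1-u}2\Bigr).
\]
The ratio is therefore at most \(\alpha^*\). \qed

\end{document}
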